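\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\itm}[1]{\smallbreak\noindent\textup{#1}\ \ }
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\barf}{\bar f}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\code}{\mathsf{C}}
\DeclareMathOperator{\sign}{sign}

\title{Intractability of Q-Learning Under Every Choice of Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with linear function approximation seeks a root of the projected Bellman equation. This equation depends on the training policy, and may have no root. Meyn proved that suitably optimistic training always provides one and keeps the estimates bounded. It is natural to hope that a better designed training rule would also give convergence in reasonable time.

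This paper shows that no such rule exists. The obstacle is the search for a training policy under which there is anything to converge to. Two results are obtained for every discount factor $\gamma\in[0.99,1)$, using models with two actions and deterministic dynamics.

\head{1.} With $d$ basis functions, every learner needs $e^{\Omega(d)}$ episodes, in the worst case, before the projected Bellman equation for its own data has even an approximate solution. The learner may choose its actions in any way, reweight past episodes at will, and use unlimited computation. The exponent is optimal up to a factor $\log d$.

\head{2.} When the model is given in full, it is PPAD-complete to find any training policy together with an approximate solution to its projected Bellman equation.
\end{abstract}

\section{Introduction}

The setting is a Markov decision process (MDP) with finite state space $\X$, finite action space $\U$, controlled transition matrix $P$, cost $c$, and discount factor $\gamma\in(0,1)$. The optimal state-action value function $Q^\star$ is to be approximated within a linear class $\{Q^\theta=\theta^\top\psi:\theta\in\R^d\}$. Write $\uQ^\theta(x)=\min_uQ^\theta(x,u)$. The Q-learning recursion is
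\begin{equation}\label{e:Q}
\theta_{n+1}=\theta_n+\alpha_{n+1}G\,\psi(X_n,U_n)
\bigl[c(X_n,U_n)+\gamma\uQ^{\theta_n}(X_{n+1})-Q^{\theta_n}(X_n,U_n)\bigr],
\end{equation}
with step-size $\alpha_n\ge0$ and an invertible gain matrix $G$, usually the identity.

Suppose that state-action pairs occur with frequencies given by a probability mass function (pmf) $\pi$. The equilibria of \eqref{e:Q} are then the solutions to the \emph{projected Bellman equation} $\barf(\theta;\pi)=0$, where
\begin{equation}\label{e:PBE}
\barf(\theta;\pi)=\sum_{x,u}\pi(x,u)\,\psi(x,u)
\Bigl[c(x,u)+\gamma\sum_{x'}P_u(x,x')\uQ^\theta(x')-Q^\theta(x,u)\Bigr].
\end{equation}
Averaging, target networks, and the Zap and Zap Zero algorithms \cite{zap,meyn} are all aimed at this same equation.

The argument $\pi$ is under our control, through the policy used for training. A poor choice leaves \eqref{e:PBE} without a root, while Meyn \cite{meyn} showed that a good choice always exists. We therefore ask: \emph{can some training rule, of any form, efficiently reach a pair $(\theta,\pi)$ for which $\barf(\theta;\pi)$ is small?}

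This asks for very little. The training policy need not explore, and need not have any relation to $\theta$. The root need not be unique or stable, and its greedy policy need not perform well. We find that the answer is nevertheless negative.

\subsection{A few caveats}

\head{1.} The results are worst-case lower bounds on effort. They do not exclude convergence after exponential time. The constants are absolute, but large and not optimized.

\head{2.} We allow every weighting $\pi$ that can be generated by trajectories, including arbitrary weights on whole episodes. We do not treat separate weights on individual transitions, or methods that alter \eqref{e:PBE}, such as regularization.

\head{3.} The difficulty belongs to the equation and not to the control problem. In our examples the costs do not depend on the actions taken. The function class does not contain $Q^\star$; if it did, there would be a root for every $\pi$.

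\subsection{Some history}

For evaluation of a fixed policy the design problem is settled. On-policy sampling gives convergence \cite{tvr97}, and other stabilizing distributions can be found by convex programming \cite{kolter,popql}.

Control is harder. Divergence was demonstrated in \cite{baird,tvr96}. De Farias and Van Roy \cite{dfvr} showed that a fixed point may fail to exist, and restored existence for a smoothed on-policy equation. A sufficient condition for convergence under a fixed training policy appears in \cite{mmr}.

Our starting point is \cite[Section 6]{meyn}. It assumes the \emph{rank condition}: under purely random actions the chain is uni-chain and $\E[\psi\psi^\top]$ is positive definite. For the tamed Gibbs policy, with small exploration rate and large inverse temperature, it concludes that the estimates are bounded and that a root exists. Convergence is left open. Rates of approach to a bounded set were later obtained in \cite{lxz}.

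The closest negative results each concern a particular training rule. Mehta and Meyn \cite{mm} give an example with no root under a fixed policy, and one with two roots under tamed Gibbs training. Pathologies of $\varepsilon$-greedy training are described in \cite{gt,limlee}. Satpathy \cite{sat} proves almost sure cycling for a smoothed algorithm with binning and logit exploration. Such examples leave open that another rule would succeed. The lower bounds of \cite{was,kane} hold for all algorithms, but for a different task: finding a near-optimal policy when the class contains $Q^\star$.

Our tools come from the complexity theory of fixed points. The class PPAD is due to Papadimitriou \cite{pap}, and we reduce from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{pure}. We also borrow their unary encoding and purification trees. Circuits of this kind with oracle gates are used for query lower bounds in \cite{bcch}. Exponential query bounds for Brouwer fixed points originate in \cite{hpv}, and for averaged norms in \cite{rub}. The new ingredient here is a family of models in which \emph{existence of a root} forces an otherwise arbitrary training policy to solve a fixed point problem.

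\subsection{Overview}

Section~\ref{s:design} formulates the design problem and shows that it always has a solution. The main results are stated in Section~\ref{s:main}. Their proofs come in two parts.

\head{1.} Section~\ref{s:force} shows how solvability constrains the training policy. The constraints are used to build logic gates, which gives PPAD-hardness.

\head{2.} Section~\ref{s:hide} uses the same gates to conceal a fixed point problem in the dynamics, which gives the sample complexity bound.

\smallskip\noindent
The longer calculations are in the Appendix.

\section{Training as a Design Problem}\label{s:design}

\subsection{What can be chosen?}

Let $\Pi$ denote the polytope of pmfs on $\X\times\U$ satisfying
\[
\sum_{u}\pi(x',u)=\sum_{x,u}\pi(x,u)P_u(x,x'),\qquad x'\in\X .
\]
These are exactly the invariant pmfs of randomized stationary policies. The smallest residual available under $\pi$ is
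\[
\Delta(\pi)=\inf_{\theta\in\R^d}\|\barf(\theta;\pi)\|_\infty .
\]
No bound is placed on $\theta$ in this infimum.

\head{Cyclic models.} A model is called \emph{cyclic} if $\U=\{-1,1\}$, the dynamics $X_{n+1}=F(X_n,U_n)$ are deterministic, and $\X$ is partitioned into layers $\X_0=\{x^\circ\},\X_1,\dots,\X_{\ell-1}$ that are visited in cyclic order. An \emph{episode} is a trajectory of $\ell$ state-action pairs starting at $x^\circ$. For a pmf $\rho$ on episodes, put
\[
\pi_\rho(x,u)=\ell^{-1}\rho\{\text{the episode contains }(x,u)\}.
\]
Each $\pi_\rho$ lies in $\Pi$, because episodes are closed cycles. Conversely, any $\pi\in\Pi$ gives mass $1/\ell$ to each layer. Induction over the layers then gives $\pi=\pi_\rho$, with $\rho$ the law of an episode under the policy $\pi(u\mid x)$.

There is no sampling error in a cyclic model. If $\rho$ weights the episodes in a replay buffer, then $\barf(\theta;\pi_\rho)=0$ is precisely the empirical projected Bellman equation for that buffer.

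\subsection{A good choice always exists}

For a small discount factor the uniform policy suffices. Since $|\uQ(x)-\uQ'(x)|^2\le\sum_u|Q(x,u)-Q'(x,u)|^2$, the Bellman operator has Lipschitz constant $\gamma\sqrt{|\U|}$ in the corresponding $L_2(\pi)$ norm. Its projection is a contraction when $\gamma^2|\U|<1$ (compare \cite{mmr}). Some lower bound on $\gamma$ is therefore needed for hardness.

For general $\gamma$ we have the following quantitative form of the existence argument in \cite{meyn}. It is proved in Appendix~\ref{a:exist}.

\begin{proposition}\label{t:exist}
Fix $\gamma\in(0,1)$.
\itm{(i)} For any MDP, any basis and any $\eta\in(0,1]$, there are $\pi\in\Pi$ and $\theta\in\R^d$ with $\|\barf(\theta;\pi)\|_\infty\le\eta$. For rational data, the problem of finding such a pair is in PPAD.
\itm{(ii)} Consider a cyclic model with $|c|\le1$ and $\|\psi\|_1\le4$. Without knowledge of $F$, one can collect $e^{O(d\log d)}$ episodes so that some pmf $\rho$ on these episodes has $\Delta(\pi_\rho)\le1/(4d)$.
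\end{proposition}

\section{Trouble with Design}\label{s:main}

A \emph{learner} starts at $x^\circ$ and selects each action as a randomized function of the entire history. After $q$ episodes it proposes a randomized stationary policy. In the next theorem the learner knows $\X$, $c$, $\psi$, $\gamma$ and the law of $F$. There is no limit on its computation or memory.

\begin{theorem}\label{t:samples}
There is an absolute constant $\kappa>0$ for which the following holds for all sufficiently large even $d$. There is a random cyclic model with $d$ basis functions, in which only $F$ is random. It satisfies the rank condition, along with $\ell=O(d)$, $|c|\le1$ and $\|\psi\|_1\le4$.

For any $\gamma\in[0.99,1)$ and any learner using $q\le e^{\kappa d}$ episodes, with probability at least $1-e^{-\kappa d}$:
\itm{(i)} $\Delta(\pi_\rho)>1/(4d)$ for every pmf $\rho$ on the observed episodes.
\itm{(ii)} $\Delta(\pi)>1/(4d)$ for the invariant pmf $\pi$ of the proposed policy.
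\end{theorem}

The scale $1/d$ is the natural one here, since each basis function vanishes outside a fraction $2/d$ of the episode. By Proposition~\ref{t:exist}~(ii), the exponent in part (i) cannot be improved by more than a factor of order $\log d$ for fixed $\gamma$.

The state space in Theorem~\ref{t:samples} is exponentially large. If it is small enough to be listed, the obstacle becomes computational.

\begin{theorem}\label{t:ppad}
Fix a rational $\gamma\in[0.99,1)$. The following problem is PPAD-complete: given rational tables for $P$, $c$, $\psi$, and a rational $\eta\in(0,1]$, find $\pi\in\Pi$ and $\theta$ with $\|\barf(\theta;\pi)\|_\infty\le\eta$.

It is PPAD-hard merely to find $\pi\in\Pi$ with $\Delta(\pi)\le1/(4d)$, even for cyclic models with $O(d)$ states that satisfy the rank condition, $|c|\le1$ and $\|\psi\|_1\le4$.
\end{theorem}

Neither statement mentions an update rule. A matrix gain such as that of Zap Zero changes how a root is sought, and cannot help when there is none. For the recursion \eqref{e:Q} we can be more explicit: however it is trained, the estimates do not settle before exponential time.

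\begin{corollary}
In Theorem~\ref{t:samples}, let the learner run \eqref{e:Q} with a step-size that is constant within each episode. On the event in \textup{(i)}, every window $n_0\le n<n_1$ of complete observed episodes with $\sum_{n_0\le n<n_1}\alpha_{n+1}\ge\|G^{-1}\|_\infty$ satisfies
\[
\max_{n_0\le n\le n_1}\|\theta_n-\theta_{n_0}\|_\infty>\frac1{132\,d}.
\]
\end{corollary}

\begin{proof}
Denote the sum by $A$ and the maximum by $\delta$. Let $\rho$ weight the episodes of the window in proportion to their step-sizes. The product of $\psi$ and the bracket in \eqref{e:Q} is $32$-Lipschitz in $\theta$ for the maximum norm. Summing over the window gives
\[
\bigl\|G^{-1}(\theta_{n_1}-\theta_{n_0})-A\barf(\theta_{n_0};\pi_\rho)\bigr\|_\infty\le32A\delta .
\]
Hence $1/(4d)<\Delta(\pi_\rho)\le33\delta$.
\end{proof}

\section{Optimism by Necessity}\label{s:force}

\subsection{An example with one state}

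The mechanism can be seen in a variant of the example of \cite{tvr96}; see also \cite{mm}. There is one state, the cost is $-1$, and a single basis function takes the values $2$ and $1$ on the two actions. If the first action has frequency $p$, then
\[
\barf(\theta;\pi)=(1+p)\bigl[-1+\gamma\min(\theta,2\theta)\bigr]-(1+3p)\theta .
\]
A root exists if and only if $p>(2\gamma-1)/(3-2\gamma)$. The root is negative, so the first action is the greedy one. At $\gamma=0.99$, a learner who wants a root must take this action more than $96\%$ of the time.

We next arrange that the action to be favored depends on the learner's behavior elsewhere.

\subsection{Networks of registers}\label{s:net}

A \emph{network} consists of $d/2$ \emph{registers} and an ordered list of \emph{stages}. Each stage has one or more input registers and any number of output registers. Every register is an input of exactly one stage and an output of exactly one stage. An output $i$ of a stage with input set $I$ has a \emph{signal function} $\sigma_i\colon[-1,1]^I\to[-1,1]$.

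A network defines a cyclic model. Register $i$ owns two coordinates $\theta^i=(r,t)$ of the parameter, and two blocks of consecutive steps in the episode. During these blocks all other coordinates of $\psi$ vanish. Fix
\[
H=10^6,\qquad \cos\omega=\tfrac{99}{101},\qquad\sin\omega=\tfrac{20}{101}.
\]

\head{Reading block.} The steps are $k=0,\dots,H+1$. At step $0$ we have $\psi=0$, and at the others $\psi(x,u)=(1,u)^\top$. The cost is $-1$ for $1\le k\le H$ and zero otherwise. If $u_k$ is the action at step $k$, the \emph{reading} of the register is
\[
a_i=\frac1H\sum_{k=1}^Hu_k .
\]

\head{Writing block with signal $\sigma$.} The steps are $k=0,\dots,H$, all with zero cost. At step $0$ we have $\psi=0$. At step $k\ge1$ both actions have the basis vector
\[
\varphi_k=(\sigma\sin k\omega,\ 3\cos k\omega)^\top .
\]
This rotation couples $t$ to $r$, with a sign determined by $\sigma$.

\head{The episode.} The stages are run in order. A stage runs the reading blocks of its inputs, and then the writing block of each output $i$, with signal $\sigma_i$ evaluated at the readings just taken. The state records the time within the episode and the running sums that define the readings of the current stage. In a writing block it also records the signal, as an element of a fixed finite set containing all values that can occur.

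\smallskip
Thus $c$ and $\psi$ are functions of the state and action, with $|c|\le1$ and $\|\psi\|_1\le4$, and $\ell=(2H+3)d/2$. The signal functions affect only $F$. The rank condition holds, because every state leads to $x^\circ$ and both vectors $(1,\pm1)$ occur for every register.

Under a pmf $\rho$ on episodes, readings and signals are random variables. Write $\mu_i=\E_\rho[a_i]$, and call $\rho$ \emph{feasible} if $\Delta(\pi_\rho)\le1/(4d)$. From now on $\gamma\in[0.99,1)$.

\begin{proposition}\label{t:force}
If $\rho$ is feasible, then for every register $i$,
\[
\E_\rho[\sigma_i]\ge\tfrac15\ \Longrightarrow\ \mu_i>\tfrac58,
\qquad\qquad
\E_\rho[\sigma_i]\le-\tfrac15\ \Longrightarrow\ \mu_i<-\tfrac58 .
\]
\end{proposition}

The idea is to eliminate $r$ from the two equations belonging to the register. What remains has the form $1+\gamma|t|+bt=0$, which has no solution when $|b|\le\gamma$. The calculation in Appendix~\ref{a:force} shows that this bound on $b$ holds whenever the learner disobeys the signal. No independence is assumed under $\rho$.

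\subsection{Gates}\label{s:gates}

Given $\rho$, a register has \emph{value} $+1$ if $\mu_i>5/8$, value $-1$ if $\mu_i<-5/8$, and value $\bot$ otherwise. The values $\pm1$ are called \emph{pure}. We use three kinds of stage, with $a,a'$ denoting the input readings.

\begin{lemma}\label{t:gates}
The following hold for any feasible $\rho$.
\itm{(i)} \textsc{Copy} has any number of outputs, each with $\sigma=a$. A pure input value is reproduced at every output.
\itm{(ii)} \textsc{Nor} has one output, with $\sigma=(1-4\max(a,a'))/5$. The output is $-1$ if either input is $+1$, and it is $+1$ if both inputs are $-1$.
\itm{(iii)} \textsc{Purify} has two outputs, with $\sigma^\pm=(4a\pm1)/5$. At least one output is pure, and a pure input value is reproduced at both.
\end{lemma}

\begin{proof}
Each claim follows from Proposition~\ref{t:force}, and (i) is immediate.

In (ii), an input with value $+1$ gives $\E_\rho[\max(a,a')]\ge1/2$, so $\E_\rho[\sigma]\le-1/5$. If both values are $-1$, then $\max(a,a')\le1+a+a'$ gives $\E_\rho[\max(a,a')]\le0$, so $\E_\rho[\sigma]\ge1/5$.

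In (iii), let $\mu=\E_\rho[a]$. If $\mu\ge0$ then $\E_\rho[\sigma^+]\ge1/5$, and if $\mu\le0$ then $\E_\rho[\sigma^-]\le-1/5$. If $|\mu|>5/8$, both means have the sign of $\mu$ and magnitude at least $3/10$.
\end{proof}

\head{Wiring.} A circuit, possibly with cycles, is made into a network as follows. Each node receives a register, which is written by its gate and read by a \textsc{Copy} stage. That stage supplies a separate register for each use of the node as an input. By part (i), the values of the nodes obey the rules in parts (ii) and (iii). The number of registers is linear in the size of the circuit.

\smallskip
An instance of \emph{Pure-Circuit} is a set of nodes joined by \textsc{Nor} and \textsc{Purify} gates, with each node the output of exactly one gate. A solution assigns values in $\{-1,+1,\bot\}$ to the nodes so that the rules in (ii) and (iii) hold. Finding a solution is PPAD-complete \cite[Theorem 2.1]{pure}.

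\begin{proof}[Proof of Theorem~\ref{t:ppad}]
Membership is Proposition~\ref{t:exist}~(i). For hardness, wire a Pure-Circuit instance into a network. Each stage has at most two inputs, so each layer has boundedly many states. The entries of $\psi$ belong to a fixed finite set of rationals. The model therefore has $O(d)$ states and is constructed in polynomial time.

If $\pi\in\Pi$ and $\Delta(\pi)\le1/(4d)$, then $\pi=\pi_\rho$ with $\rho$ feasible. We can compute $\mu_i=(\ell/H)\sum u\,\pi(x,u)$, where the sum is over the pairs in steps $1,\dots,H$ of the reading block of $i$. By Lemma~\ref{t:gates}, the resulting values solve the instance.
\end{proof}

\section{Hiding a Fixed Point}\label{s:hide}

To prove Theorem~\ref{t:samples} we let each episode evaluate an unknown map at one point. The difficulty is that a pure register is only loosely controlled. The learner may still disobey it almost $3/16$ of the time, and may coordinate these errors across registers and episodes. We protect the point of evaluation with a code, computed by the gates themselves.

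\subsection{Two ingredients}

For vectors, $\langle y,y'\rangle$ denotes the \emph{average} of the products $y_jy'_j$, and $|y|$ the average of the $|y_j|$. The first lemma is a version of the query lower bound of \cite{rub}. A direct proof of the form we need is in Appendix~\ref{a:map}.

\begin{lemma}\label{t:map}
For each $m$ there is a random map $\Gamma\colon[-1,1]^m\to[-1,1]^m$ such that:
\itm{(i)} $\|\Gamma(y)-\Gamma(y')\|_\infty\le500\,|y-y'|$ for all $y,y'$.
\itm{(ii)} For any algorithm making at most $e^{m/10^4}$ adaptive queries to $\Gamma$, the probability that some query $y$ satisfies $|\Gamma(y)-y|\le1/40$ is at most $8e^{-m/10^4}$.
\end{lemma}

The second is a sampled form of the XOR code (see \cite{trev}).

\begin{lemma}\label{t:code}
For each $\varepsilon\in(0,1/2)$ there are integers $L,K$ with the following property. For every $N$ there is a list of $N'=160000N$ tuples in $\{1,\dots,N\}^L$ such that, with $\code(w)\in\{\pm1\}^{N'}$ the products of the entries of $w\in\{\pm1\}^N$ over these tuples:
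\itm{(i)} If $w,w'$ differ in at least $\varepsilon N$ places, then $\langle\code(w),\code(w')\rangle\le1/50$.
\itm{(ii)} Any set of at most $N/K$ indices meets at most $N'/200$ tuples.
\end{lemma}

\begin{proof}
Take $L$ odd with $(1-2\varepsilon)^L\le1/100$, and $K=400L$. Draw the tuples independently and uniformly. For a fixed set of disagreements, the average in (i) has mean at most $1/100$. For a fixed set in (ii), the fraction of tuples met has mean at most $1/400$. By Hoeffding's inequality each requirement fails with probability at most $e^{-N'/80000}=e^{-2N}$. There are at most $2^{N+1}$ requirements, and $2^{N+1}e^{-2N}<1$.
\end{proof}

\subsection{The network}

Let $J=160$ and $\varepsilon=1/(2000J)$, and take $L,K$ from Lemma~\ref{t:code}. Define thresholds $b_h=-1+(2h-1)/J$ for $1\le h\le J$. The circuit is a loop with four parts, wired as in Section~\ref{s:gates}.

\head{1. Thresholds.} There is a node $(j,h)$ for each $1\le j\le m$ and $1\le h\le J$.

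\head{2. Purification.} Each threshold node is the root of a tree of \textsc{Purify} gates with $K$ leaves. There are $N=mJK$ leaves in all. For $w\in\{\pm1\}^N$, let $y_j(w)$ be the average of $w$ over the $JK$ leaves belonging to $j$.

\head{3. Encoding.} For each tuple in Lemma~\ref{t:code}, a fixed acyclic circuit of \textsc{Nor} gates computes the product of the corresponding $L$ leaves. Its output is correct whenever these leaves are pure.

\head{4. Decoding.} One stage has the $N'$ products as inputs and the threshold nodes as outputs. Given its readings $a\in[-1,1]^{N'}$, define
\[
\xi(a,w)=2\langle a,\code(w)\rangle-1.02 .
\]
Let $\hat w$ maximize $\xi(a,\cdot)$, with ties broken by a fixed rule, and let $\hat y=y(\hat w)$. With $\sign(0)=1$, the signals are
\[
\sigma_{j,h}(a)=\max\{\xi(a,\hat w),0\}\ \sign\bigl(\Gamma_j(\hat y)-b_h\bigr).
\]

The network has at most $Cm$ registers, for an absolute constant $C$. The magnitudes of the signals do not depend on $\Gamma$, so we may use the same $\X$, $c$ and $\psi$ for every $\Gamma$. An episode can be simulated with the single query $\Gamma(\hat y)$.

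\begin{proposition}\label{t:decode}
If $\rho$ is feasible for this network, then $\rho\{|\Gamma(\hat y)-\hat y|\le1/40\}\ge1/5$.
\end{proposition}

\begin{proof}
Let $w$ list the values of the leaves, with $\bot$ replaced by $+1$, and put $y=y(w)$. These depend on $\rho$ but not on the episode.

\head{Step 1: the readings correlate with $\code(w)$.} Replacing a leaf by the two outputs of a \textsc{Purify} gate never increases the number of leaves with value $\bot$. Each tree thus has at most one such leaf, and there are at most $N/K$ in total. By Lemma~\ref{t:code}~(ii), all but a fraction $1/200$ of the inputs to the decoding stage have the value prescribed by $\code(w)$. Writing $\xi=\xi(a,w)$, we obtain
\begin{equation}\label{e:xi}
\E_\rho[\xi]\ge2\Bigl(\frac{199}{200}\cdot\frac58-\frac1{200}\Bigr)-1.02>\frac15 .
\end{equation}

\head{Step 2: near and far episodes.} Put $\hat\xi=\xi(a,\hat w)\ge\xi$. Call an episode \emph{near} if $\hat w$ and $w$ differ in fewer than $\varepsilon N$ places, and \emph{far} otherwise. In a near episode,
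\begin{equation}\label{e:near}
|\hat y-y|\le2\varepsilon,\qquad\|\Gamma(\hat y)-\Gamma(y)\|_\infty\le1000\varepsilon=\frac1{2J}.
\end{equation}
In a far episode, Lemma~\ref{t:code}~(i) gives
\[
\langle a,\code(w)+\code(\hat w)\rangle\le|\code(w)+\code(\hat w)|=1+\langle\code(w),\code(\hat w)\rangle\le1.02 .
\]
Hence $\xi+\hat\xi\le0$. Together with $\xi\le\hat\xi$, this yields
\begin{equation}\label{e:far}
\xi\le-\max\{\hat\xi,0\}\qquad\text{in every far episode.}
\end{equation}

\head{Step 3: $y$ is an approximate fixed point.} Suppose $|\Gamma_j(y)-b_h|>1/(2J)$, and let $s=\sign(\Gamma_j(y)-b_h)$. In a near episode, \eqref{e:near} gives $s\sigma_{j,h}=\max\{\hat\xi,0\}\ge\xi$. In a far episode, \eqref{e:far} gives $s\sigma_{j,h}\ge\xi$ as well. By \eqref{e:xi} and Proposition~\ref{t:force}, node $(j,h)$ has value $s$, and so do all its leaves.

For each $j$ this covers all but at most one $h$, because the thresholds are $2/J$ apart. For any $z\in[-1,1]$, the average $J^{-1}\sum_h\sign(z-b_h)$ is within $1/J$ of $z$. The exceptional $h$ changes this average by at most $2/J$. Consequently $|y_j-\Gamma_j(y)|\le3/J$ for each $j$.

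\head{Step 4: conclusion.} By Step 3 and \eqref{e:near}, every near episode has $|\Gamma(\hat y)-\hat y|\le4/J=1/40$. By \eqref{e:far}, every episode with $\xi>0$ is near. Since $\xi\le1$, the bound \eqref{e:xi} shows that these episodes have probability at least $1/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:samples}]
Take $m=\lfloor d/(2C)\rfloor$ and draw $\Gamma$ as in Lemma~\ref{t:map}. Pad the network to $d/2$ registers, each new register being the only input and output of a stage with zero signal. The structural claims were checked in Section~\ref{s:net}.

Run the learner for its $q$ episodes, and then run its proposed policy for one more episode with fresh randomness. This is an algorithm making $q+1$ queries to $\Gamma$. Let $\mathcal E$ be the event that some query satisfies $|\Gamma(\hat y)-\hat y|\le1/40$. If $q+1\le e^{m/10^4}$, then $\mathcal E$ has probability at most $p=8e^{-m/10^4}$.

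If (i) fails, Proposition~\ref{t:decode} shows that $\mathcal E$ has occurred. If (ii) fails, the same proposition shows that the final episode triggers $\mathcal E$ with conditional probability at least $1/5$. The probability that either fails is thus at most $6p$. The theorem follows for any $\kappa\in\bigl(0,1/(20000C)\bigr)$.
\end{proof}

\section{Conclusions and Open Questions}

Optimism guarantees that some training policy makes the projected Bellman equation solvable. We have seen that finding one is as hard as finding a Brouwer fixed point, even with complete freedom in training. A polynomial-time convergence theory must therefore assume more than the rank condition, or aim at a different equation. Three questions remain.

\head{1.} With two actions, uniform training suffices for $\gamma<1/\sqrt2$, and design is intractable for $\gamma\ge0.99$. We do not know where the transition occurs.

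\head{2.} Does hardness persist if individual transitions may be given arbitrary positive weights? The construction here relies on equal weights within a block.

\head{3.} Eligibility traces would couple our blocks to one another. It is open whether they change the complexity of the problem.

\appendix
\bigskip
\begin{center}\LARGE\bf Appendix\end{center}

\section{Remaining Proofs}

\subsection{A disobeyed signal leaves no root}\label{a:force}

Fix a register $i$ and a pmf $\rho$. Write $\theta^i=(r,t)^\top$, and drop the subscript from $a_i$, $\mu_i$ and $\sigma_i$. Let $\barf^i$ denote the two corresponding coordinates of $\barf(\theta;\pi_\rho)$, and put
\[
\beta=\tfrac12(1-\gamma\cos\omega),\qquad g=\tfrac32\gamma\sin\omega\ \E_\rho[\sigma].
\]

\begin{lemma}\label{t:block}
There is a matrix $E$, independent of $\theta$ and with entries of magnitude at most $10^{-4}$, such that
\[
-\frac\ell H\barf^i=(1+\gamma|t|)\begin{bmatrix}1\\ \mu\end{bmatrix}+M\begin{bmatrix}r\\ t\end{bmatrix},
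\qquad
M=\begin{bmatrix}1-\gamma+\beta\,\E_\rho[\sigma^2]&\mu+g\\ (1-\gamma)\mu-g&1+9\beta\end{bmatrix}+E .
\]
\end{lemma}

\begin{proof}
Only the two blocks of register $i$ contribute, and each is followed by a state at which $\psi=0$. We compute the contribution of one episode to $-\ell\barf^i$.

In steps $1,\dots,H+1$ of the reading block, $Q^\theta(x,u)=r+ut$ and $\uQ^\theta(x)=r-|t|$. Steps $1,\dots,H$ contribute
\[
\sum_{k=1}^H\begin{bmatrix}1\\u_k\end{bmatrix}\bigl[1+\gamma|t|+(1-\gamma)r+u_kt\bigr]
=H(1+\gamma|t|)\begin{bmatrix}1\\a\end{bmatrix}
+H\begin{bmatrix}1-\gamma&a\\(1-\gamma)a&1\end{bmatrix}\theta^i .
\]
Step $H+1$ contributes $\theta^i$ multiplied by a matrix with entries $\pm1$.

The writing block contributes
\[
\Bigl[\sum_{k=1}^H\varphi_k(\varphi_k-\gamma\varphi_{k+1})^\top+\gamma\varphi_H\varphi_{H+1}^\top\Bigr]\theta^i ,
\]
where $\varphi_{H+1}$ is defined by the same formula as $\varphi_k$. For $j\in\{0,1\}$ and $\zeta=(2k+j)\omega$,
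\[
\varphi_k\varphi_{k+j}^\top=
\frac12\begin{bmatrix}\sigma^2\cos j\omega&-3\sigma\sin j\omega\\3\sigma\sin j\omega&9\cos j\omega\end{bmatrix}
+\frac12\begin{bmatrix}-\sigma^2\cos\zeta&3\sigma\sin\zeta\\3\sigma\sin\zeta&9\cos\zeta\end{bmatrix}.
\]
The first matrix yields the terms involving $\beta$ and $g$. The sums of $\cos\zeta$ and $\sin\zeta$ over $k$ have magnitude at most $1/\sin\omega=5.05$. All remainders together therefore have entries of magnitude at most $2(4.5)(5.05)+9+1<100$. Divide by $H$ and take expectations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:force}]
Suppose that $\E_\rho[\sigma]\ge1/5$ and $\mu\le5/8$. We show that $\rho$ is not feasible. For $\gamma\in[0.99,1)$ we have $0.0099\le\beta\le0.01481$, $0.058\le g\le0.3$, and $1/25\le\E_\rho[\sigma^2]\le1$. Lemma~\ref{t:block} then gives
\[
0<M_{11}\le0.025,\qquad -M_{21}\ge g-0.007,\qquad 1\le M_{22}\le1.134 .
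\]
Set $\lambda=-M_{11}/M_{21}$, so that $0<\lambda\le0.025/(g-0.007)<1/2$. This choice eliminates $r$:
\begin{equation}\label{e:cert}
-\frac\ell H\bigl(\barf^i_1+\lambda\barf^i_2\bigr)=(1+\lambda\mu)(1+\gamma|t|)+Bt,
\qquad B=M_{12}+\lambda M_{22}.
\end{equation}

We claim that $|B|\le\gamma(1+\lambda\mu)$. Using $\mu\ge-1$,
\[
\gamma(1+\lambda\mu)+B\ge(0.99-\lambda)+(-1+g-10^{-4}+\lambda)>0 .
\]
In the other direction,
\[
\gamma(1+\lambda\mu)-B\ge0.99(1+\lambda\mu)-\mu-g-10^{-4}-1.134\lambda .
\]
For fixed $\lambda<1/2$ the right side decreases in $\mu$. Substituting $\mu=5/8$, it is at least
\[
0.364-g-0.52\lambda\ \ge\ 0.364-\Bigl[g+\frac{0.013}{g-0.007}\Bigr].
\]
The bracket is convex in $g$. It is below $0.32$ at $g=0.058$ and below $0.35$ at $g=0.3$. This proves the claim.

The right side of \eqref{e:cert} is therefore at least $1+\lambda\mu\ge1/2$ for every $\theta$. Since $1+\lambda\le3/2$,
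\[
\Delta(\pi_\rho)\ge\frac H{3\ell}=\frac{2H}{3(2H+3)d}>\frac1{4d}.
\]
This proves the first implication. The second follows on reversing the signs of $\mu$, $g$, $t$ and $\barf^i_2$, which preserves the form of the identity in Lemma~\ref{t:block}.
\end{proof}

\subsection{A map with well hidden fixed points}\label{a:map}

The construction adapts the Lipschitz maps without approximate fixed points of Lin and Sternfeld \cite{ls}. Coordinates are hidden along random directions, as in the zero-chain method of \cite{cdhs}.

Let $q=\lfloor e^{m/10^4}\rfloor$, $T=2q$ and $\tau=1/40$. For $s\ge0$ let $p(s)$ be the pmf on $\{\lfloor s\rfloor,\lceil s\rceil\}$ with mean $s$, and let $p(s)=p(0)$ for $s<0$. Then $\|p(s)-p(s')\|_1\le2|s-s'|$. For $x=(x_0,\dots,x_T)$ define
\[
R_j(x)=\Bigl(x_j-\max\bigl(\{\tau\}\cup\{x_i:|i-j|\ge2\}\bigr)\Bigr)_+,\qquad 0\le j\le T .
\]
Two entries at distance two or more cannot both be positive. Hence $R(x)=r\,p(s)$ with $r\ge0$ and $s\in[0,T]$; take $s=0$ if $r=0$. Let $\alpha$ be $4r-1$ clipped to $[0,1]$, and let $\delta$ be $16r-10$ clipped to $[-2,2]$. Define the pmf
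\[
S(x)=(1-\alpha)\,p(0)+\alpha\,p(s+\delta).
\]

\begin{lemma}\label{t:shift}
The map $S$ has the following properties.
\itm{(i)} $\|S(x)-S(x')\|_1\le448\|x-x'\|_\infty$.
\itm{(ii)} If $j\ge0$ and $x_i\le\tau$ for all $i>j$, then $S(x)$ is supported on $\{0,\dots,j+2\}$, and it is unchanged if these $x_i$ are set to zero.
\itm{(iii)} If $x_i\le\tau$ for all $i>T-2$, then $\|S(x)-x\|_\infty>1/20$.
\end{lemma}

\begin{proof}
Each $R_j$ is $2$-Lipschitz, and at most four entries of $R(x)-R(x')$ are nonzero. Thus $D=\|R(x)-R(x')\|_1\le8\|x-x'\|_\infty$, and $|r-r'|\le D$. For (i) it suffices to show that $\|S(x)-S(x')\|_1\le56D$. This is clear if $D\ge1/4$, or if $r,r'\le1/4$.

Otherwise we may assume $r>1/4>D$. Then $\|p(s)-p(s')\|_1\le2D/r\le8D<2$, so the two supports share a point $j$. Both lie within distance one of $j$, giving
\[
|s-s'|=\Bigl|\sum_i(i-j)\bigl[p_i(s)-p_i(s')\bigr]\Bigr|\le8D .
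\]
Therefore $\|S(x)-S(x')\|_1\le2|\alpha-\alpha'|+2|s-s'|+2|\delta-\delta'|\le(8+16+32)D$.

Part (ii) holds because entries not exceeding $\tau$ have no effect on $R$, and $\delta\le2$.

For (iii), note that $S(x)$ is supported on $\{0,\dots,T\}$, and suppose $\|S(x)-x\|_\infty\le1/20$. If $S(x)=p(s')$ for some $s'$, then $R_j(x)\ge p_j(s')-1/10$ on its support, which forces $r\ge4/5$. This excludes three cases: $r\le1/4$; $1/2\le r\le3/4$; and $1/4<r<1/2$ with $s\le2$.

Two cases remain. Either $1/4<r<1/2$ and $s>2$, so that $S(x)$ is a mixture of $p(0)$ and $p(s-2)$, or $r>3/4$ and $S(x)=p(s+2)$. In both, $S(x)$ vanishes on the support of $p(s)$. But on that support $x$ has an entry of at least $r/2>1/8$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{t:map}]
Let $v_0,\dots,v_{T+2}$ be independent and uniform on $\{\pm1\}^m$. Put $x_j(y)=\langle y,v_j\rangle$ for $j\le T$, and
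\[
\Gamma(y)=\sum_jS_j(x(y))\,v_j .
\]
This lies in the cube, and (i) follows from Lemma~\ref{t:shift}~(i).

For (ii), consider a modified run of the algorithm, in which the $k$th query $y^k$ is answered after setting $x_j(y^k)=0$ for $j>2k-2$. By Lemma~\ref{t:shift}~(ii), the answer is a function of $y^k$ and $v_0,\dots,v_{2k}$. By induction, $y^k$ is independent of $\{v_j:j>2k-2\}$. Consider the event that in this run
\[
\langle y^k,v_j\rangle\le\tau\quad(k\le q,\ 2k-2<j\le T),
\qquad
|\langle v_i,v_j\rangle|\le\tau\quad(0\le i<j\le T).
\]
It consists of at most $8q^2$ one-sided bounds. By Hoeffding's inequality each fails with probability at most $e^{-m/3200}$. The event thus fails with probability at most $8e^{-m/10^4}$.

On this event the modified run coincides with the true run, by Lemma~\ref{t:shift}~(ii). For each query $y$, Lemma~\ref{t:shift}~(iii) provides $j\le T$ with $|S_j(x(y))-x_j(y)|>1/20$. Since $S(x(y))$ is a pmf on $\{0,\dots,T\}$, we also have $|\langle\Gamma(y),v_j\rangle-S_j(x(y))|\le\tau$. Hence
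\[
|\Gamma(y)-y|\ge|\langle\Gamma(y)-y,v_j\rangle|>1/40 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{t:exist}}\label{a:exist}

Denote $h_\theta(x,u)=Q^\theta(x,u)-\uQ^\theta(x)$, and set
\[
b=1+\frac{(1+\max|c|)^2}{4(1-\gamma)},\qquad
\nu=\frac{\eta^2}{4b},\qquad
\Theta=\bigl\{\theta:\|\theta\|_\infty\le1+2b/\eta\bigr\}.
\]
Let $\Pi'\subset\Pi$ be any polytope with the following property: for each $\theta\in\Theta$, some $\pi'\in\Pi'$ satisfies $\E_{\pi'}[h_\theta^2]\le1/2$.

On $\mathcal K=\Theta\times\Pi'$ define the vector field $V(\theta,\pi)=(\barf(\theta;\pi)-\nu\theta,\,-h_\theta^2)$. Let $\Phi(z)$ be the Euclidean projection of $z+V(z)$ onto $\mathcal K$. By Brouwer's theorem, $\Phi$ has a fixed point. The projection inequality gives, for $z,z'\in\mathcal K$,
\[
V(z)^\top(z'-z)\le\|\Phi(z)-z\|_2\Bigl(\operatorname{diam}\mathcal K+\max_{\mathcal K}\|V\|_2\Bigr).
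\]
Any sufficiently accurate approximate fixed point $z=(\theta,\pi)$ therefore satisfies
\begin{equation}\label{e:VI}
(\barf(\theta;\pi)-\nu\theta)^\top(\theta'-\theta)+\E_\pi[h_\theta^2]-\E_{\pi'}[h_\theta^2]\le\eta/2,
\qquad(\theta',\pi')\in\mathcal K .
\end{equation}
We show that \eqref{e:VI} implies $\|\barf(\theta;\pi)\|_\infty\le\eta$.

Taking $\theta'=\theta$ gives $\E_\pi[h_\theta^2]\le1$. Let $Z,Z'$ be consecutive state-action pairs of the stationary chain with marginal $\pi$. By Cauchy--Schwarz, with $\|\cdot\|_\pi$ the $L_2(\pi)$ norm,
\begin{align*}
\theta^\top\barf(\theta;\pi)&=\E\bigl[Q^\theta(Z)\{c(Z)+\gamma Q^\theta(Z')-\gamma h_\theta(Z')-Q^\theta(Z)\}\bigr]\\
&\le(1+\max|c|)\|Q^\theta\|_\pi-(1-\gamma)\|Q^\theta\|_\pi^2\ \le\ b-1 .
\end{align*}
Taking $(\theta',\pi')=(0,\pi)$ now gives $\nu\|\theta\|_2^2\le b$, that is, $\|\theta\|_2\le2b/\eta$. We may thus take $\pi'=\pi$ and let $\theta'-\theta$ be any signed unit coordinate vector. This yields $\|\barf(\theta;\pi)-\nu\theta\|_\infty\le\eta/2$. Since $\nu\|\theta\|_2\le\eta/2$, the desired bound follows.

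\head{Proof of (i).} Take $\Pi'=\Pi$. The required property holds because $h_\theta$ vanishes on the support of an invariant pmf for a $Q^\theta$-greedy policy. For rational data, $\Phi$ is computable in polynomial time by convex quadratic programming. Its Lipschitz constant, and the reciprocal of the accuracy needed for \eqref{e:VI}, are at most exponential in a polynomial of the input size. For self-maps of a rational polytope with these properties, finding an approximate fixed point is in PPAD \cite[Proposition 2.2]{ey}.

\head{Proof of (ii).} Take $\eta=1/(4d)$. Choose a grid of $e^{O(d\log d)}$ points such that each $\theta\in\Theta$ is within $1/16$ of a grid point in the maximum norm. Run one greedy episode for each grid point, and let $\Pi'$ consist of the $\pi_\rho$ with $\rho$ supported on these episodes. Since $\|\psi\|_1\le4$, we have $h_\theta\le1/2$ along the episode of the grid point nearest to $\theta$. Hence $\Pi'$ has the required property. \qed

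\end{document}
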